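\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sp}{Sp}
\newcommand*{\clos}[1]{\overline{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Non-convex spectral sets and the eigenvalues\\ of the double layer potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega$ be a bounded domain whose boundary is a quasicircle, and let $\pm\lambda_n$ be the eigenvalues of its double layer potential, defined through the Grunsky matrix. We prove that if $\sum\lambda_n/n<\infty$, then $\clos\Omega$ is a complete $K$-spectral set for every Hilbert space operator with spectrum in $\clos\Omega$ and resolvent bounded by $1/\dist(\cdot,\Omega)$, with $K$ independent of the operator. For convex $\Omega$ this resolvent bound is the hypothesis of Crouzeix's theorem. We need neither convexity nor exterior tangent disks, and all Weil--Petersson curves are covered. The rate is sharp: for each slowly varying sequence $\varepsilon_n\downarrow0$ with $\sum\varepsilon_n/n=\infty$, the conclusion fails for some $C^1$ domain with $\lambda_n=O(\varepsilon_n)$.
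\end{abstract}

\paragraph{Mathematical subject classifications:} 47A25; 47A30; 30C62; 31A10

\noindent{\bf Keywords:} spectral set, numerical range, double layer potential, Matsaev ideal

\section{Introduction}
Let $A$ be a bounded linear operator on a complex Hilbert space $H$. A compact set $X\supset\Sp(A)$ is a $K$-spectral set for $A$ if
\begin{equation}\label{spec}
\|f(A)\|\le K\max_{z\in X}\|f(z)\|
\end{equation}
for every scalar rational function $f$ without poles in $X$. It is a complete $K$-spectral set if \eqref{spec} also holds for matrix valued $f$ of every size.

Delyon and Delyon \cite{DD} proved that a compact convex set containing the numerical range $W(A)$ is $K$-spectral, and Crouzeix \cite{C07} obtained a universal complete constant. The best constant is $2$; see \cite{Jin,LS} for scalar and \cite{OA} for matrix functions. For a convex domain $\Omega$, the inclusion $W(A)\subset\clos\Omega$ is equivalent to
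\begin{equation}\label{res}
\Sp(A)\subset\clos\Omega\quad\text{and}\quad\|(A-\xi I)^{-1}\|\le\frac1{\dist(\xi,\Omega)}\quad\text{for }\xi\notin\clos\Omega .
\end{equation}
This formulation does not involve convexity. We ask for which non-convex domains it still implies that $\clos\Omega$ is $K$-spectral.

The known answers rely on disks tangent to $\Omega$ from outside. Let $\sigma(s)$ be the arc length parametrization of $\partial\Omega$, and let
\[
\mu(\sigma(s),z)=\frac1\pi\,\frac{d\arg(\sigma(s)-z)}{ds}
\]
be the double layer kernel. Crouzeix and Greenbaum \cite{CG19,CG26} bound $\mu(\sigma(s),A)$ from below in terms of the radius $r(s)$ of an exterior disk tangent at $\sigma(s)$. When \eqref{res} holds, $\Sp(A)\subset\Omega$ and $1/r$ is bounded, \cite[Theorem 1 and Lemma 2]{CG26} give
\[
K\le2+\frac1{2\pi}\int\frac{ds}{r(s)} .
\]
Dritschel, Est\'evez and Yakubovich \cite[Theorem 2]{DEY1} obtain a complete bound under a uniform exterior disk condition, which answers a question of Stampfli (see \cite{DEY2}). Putinar and Tsikalas \cite[Theorem D]{PT} give an explicit complete bound for analytic boundaries, again from a pointwise lower bound on $\mu(\sigma(s),A)$. Already for $C^{1,\alpha}$ boundaries, exterior tangent disks need not exist.

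We replace pointwise information on $\mu$ by the eigenvalues of the integral operator with kernel $\mu$. Let $\Omega$ be a bounded Jordan domain, and let $g$ map $\{|\zeta|>1\}$ conformally onto its exterior, with $g(\infty)=\infty$. Write
\[
\log\frac{g(\zeta)-g(\zeta')}{g'(\infty)(\zeta-\zeta')}=-\sum_{k,l\ge1}b_{kl}\,\zeta^{-k}\zeta'^{-l},
\]
and let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values (approximation numbers) of the Grunsky matrix $(\sqrt{kl}\,b_{kl})$. We use the following classical facts.
\begin{itemize}
\item For any univalent $g$ one has $\lambda_1\le1$. The inequality is strict if and only if the image of $g$ is bounded by a quasicircle \cite[\S9.4]{Pom}.
\item For a quasicircle, the Grunsky matrix of the interior conformal map has the same singular values \cite[Chapter 2]{TT}. In particular they are M\"obius invariants of the curve.
\item For a $C^3$ curve, the nonzero eigenvalues of the integral operator with kernel $\mu$ on $\partial\Omega$ are $1$ and the nonzero numbers $\pm\lambda_n$ \cite{Sch}.
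\end{itemize}

Our main result needs less than \eqref{res}. The norm may be replaced by the numerical radius $w(\cdot)$, and the bound is only required near $\Omega$.

\begin{theorem}\label{main}
Let $d>0$, and let $1>\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$ satisfy $\sum_n\varepsilon_n/n<\infty$. There is a constant $K$, depending only on $d$ and $(\varepsilon_n)$, with the following property. If $\Omega$ is a bounded Jordan domain with $\lambda_n\le\varepsilon_n$ for all $n$, if $\Sp(A)\subset\clos\Omega$, and if
\begin{equation}\label{hyp}
w\big((A-\xi I)^{-1}\big)\le\frac1{\dist(\xi,\Omega)}\quad\text{whenever }0<\dist(\xi,\Omega)<d\diam\Omega,
\end{equation}
then $\clos\Omega$ is a complete $K$-spectral set for $A$.
\end{theorem}

The condition $\sum\lambda_n/n<\infty$ says that the Grunsky matrix belongs to the Matsaev ideal, which contains all Schatten classes. It allows, for instance, $\lambda_n=O((\log n)^{-p})$ with $p>1$. The next theorem shows that $p=1$ is not allowed.

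\begin{theorem}\label{sharp}
Let $\varepsilon_n>0$ decrease to $0$, with $\varepsilon_{2n}/\varepsilon_n\to1$ and $\sum_n\varepsilon_n/n=\infty$. There are a bounded $C^1$ Jordan domain $\Omega$ with $\lambda_n=O(\varepsilon_n)$ and an operator $A$ satisfying \eqref{res} such that $\clos\Omega$ is not a $K$-spectral set for $A$ for any $K$.
\end{theorem}

\noindent{\em Remark}: The sharpness concerns the rate of decay. The condition is not necessary for an individual domain: a convex polygon has a non-compact Grunsky matrix. Also, our proof gives no numerical value for $K$.\medskip

\noindent{\em Remark}: Several ideas come from earlier work. We use test functions in the sense of \cite{DEY1} and the renorming of Rota \cite{Rota}. Lemma \ref{frame} is a weighted Littlewood--Paley identity of the kind used for matrix weights in \cite{TV}. The bisection in Section \ref{regroup} was suggested by the Weyl--von Neumann construction and by Voiculescu's work on normed ideals \cite{Voi}. Resolvent bounds for the disk with a constant tending to $1$ are studied in \cite{CTY}, where counterexamples are also built from slowly varying weights.

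\section{Proof of Theorem \ref{main}}
The proof has two parts. In Sections 2.1--2.3 we bound the functional calculus of an operator whose M\"obius transforms are nearly contractive. In Sections 2.4 and 2.5 we show that the conformal image of $A$ is such an operator, with errors controlled by the $\lambda_n$.

Let $\Pi$ be the upper half-plane with the hyperbolic metric $|da|/y$, where $a=x+iy$. We set
\[
dm(a)=\frac{dx\,dy}{y^2},\qquad \varphi_a(z)=\frac{z-a}{z-\bar a}.
\]
Let $a_n=x_n+iy_n$, $n\ge1$, be any enumeration of a maximal $1$-separated subset of $\Pi$. We write $n(a)$ for the first $n$ such that $a_n$ is within hyperbolic distance $1$ of $a$.

For a bounded operator $T$ with $\Sp(T)\subset\Pi$, let $\kappa(T)$ be the least constant such that $\|f(T)\|\le\kappa(T)\sup_\Pi\|f\|$ for all bounded holomorphic matrix functions $f$. It is finite by the Cauchy formula, and rational $f$ suffice to compute it. By finite rank truncation the inequality extends to operator valued $f$.

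\begin{proposition}\label{key}
There is an absolute constant $\delta_0\in(0,1]$ with the following property. Assume that $\Sp(T)\subset\Pi$, $\kappa(T)\le8$ and $\|\varphi_{a_n}(T)\|\le1+\beta_n$ for all $n$, where $\beta_1\ge\beta_2\ge\dots\ge0$ and $\delta:=\sum_n\beta_n/n\le\delta_0$. Then $\kappa(T)\le7$.
\end{proposition}

Until the end of Section 2.3, the constants implied by $\lesssim$ and $\asymp$ are absolute. We put $Q(v)=\Im\langle Tv,v\rangle$, where $T$ acts diagonally when $v\in H\otimes\C^k$. Since $\|(T-\bar a)v\|^2-\|(T-a)v\|^2=4yQ(v)$ and $\beta_n\le1$, the hypothesis gives
\begin{equation}\label{test}
Q(v)\ge-\frac{\beta_n}{y_n}\,\|(T-\bar a_n)v\|^2\quad\text{for all $v$ and all $n$.}
\end{equation}
We will express $\Re\langle f(T)u,u\rangle$ through values of $Q$, and apply \eqref{test} to each value with a suitable $n$.

\subsection{An integral identity}
Fix a rational square matrix function $f$ with $\|f\|\le1$ on $\Pi$, and let $\Xi=\binom If$.

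\begin{lemma}\label{frame}
There are rational matrix functions $e_a$, $a\in\Pi$, with $\|e_a(z)\|\lesssim y^{3/2}|z-\bar a|^{-2}$ on $\clos\Pi$, such that for every vector $u$
\begin{equation}\label{ident}
\int_\Pi Q(e_a(T)u)\,dm(a)=2\|u\|^2-\Re\langle f(T)u,u\rangle+\tfrac1{64}\|\Xi(T)u\|^2 .
\end{equation}
For real $t$ we have $e_a(t)=B_a(t)\Xi(t)$, where
\begin{equation}\label{B}
B_a(t)^*B_a(t)\asymp\frac{y^3}{|t-a|^4}\,I,\qquad\|\partial_tB_a(t)\|\lesssim\frac{y^{3/2}}{|t-a|^3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=i(2I-f)$ and $V=\Im G$, so that $I\le V\le3I$. For $z,z'\in\Pi$, the Nevanlinna representation gives
\[
\frac1\pi\int_\R\frac{V(t)\,dt}{(t-z)(t-z')}=\frac{G(z)-G(z')}{z-z'},\qquad
\frac1\pi\int_\R\frac{V(t)\,dt}{(t-z)(t-\bar z')}=\frac{G(z)-G(z')^*}{z-\bar z'}.
\]
It follows that the Poisson extension of $t\mapsto V(t)/(t-z)$ is $V(a)Z_z(a)$, where
\begin{equation}\label{Z}
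Z_z(a)=\frac{iy\,V(a)^{-1}\big(f(a)-f(z)\big)}{(z-a)(z-\bar a)}-\frac I{z-\bar a}.
\end{equation}
Let $\Psi=Z_{z'}^*VZ_z$. Since $V$, $VZ_z$ and $VZ_{z'}$ are harmonic in $a$,
\[
\Delta\Psi=2(\partial_xZ_{z'})^*V\partial_xZ_z+2(\partial_yZ_{z'})^*V\partial_yZ_z .
\]
At infinity $\Psi=O(|a|^{-2})$ and $\nabla\Psi=O(|a|^{-3})$, so Green's formula gives $\int_\R\Psi\,dt=\int_\Pi y^3\Delta\Psi\,dm$. Define the block column
\[
e_a(z)=\frac{y^{3/2}}{\sqrt\pi}\begin{pmatrix}(2V(a))^{1/2}\,\partial_xZ_z(a)\\ (2V(a))^{1/2}\,\partial_yZ_z(a)\\ \frac14(z-\bar a)^{-2}\,\Xi(z)\end{pmatrix}.
\]
The case $f=0$ of the preceding computation reads $\int y^3(z-\bar a)^{-2}(\bar z'-a)^{-2}dm=\frac{\pi i}{2(z-\bar z')}$. Therefore
\[
(z-\bar z')\int_\Pi e_a(z')^*e_a(z)\,dm(a)=G(z)-G(z')^*+\tfrac{2i}{64}\,\Xi(z')^*\Xi(z).
\]

For $z=t$ real, the first denominator in \eqref{Z} is $|t-a|^2$. Collecting the coefficients of $I$ and $f(t)$ in $e_a(t)$ defines $B_a(t)$. Because $y\|f'(a)\|\le1$, the gradients of $yV^{-1}$ and $yV^{-1}f$ are bounded, and the upper bounds in \eqref{B} follow. The last block gives the lower bound.

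As a function of $z$, $e_a$ is holomorphic on $\clos\Pi$ and is $O(z^{-2})$. The maximum principle thus extends the bound on $e_a$ from $\R$ to $\clos\Pi$. This bound justifies substituting $T$ for $z$ on the right and $T^*$ for $\bar z'$ on the left, by Cauchy integrals, in the last identity. The result is \eqref{ident}.
\end{proof}

\subsection{Regrouping the integral}\label{regroup}
Applying \eqref{test} directly to \eqref{ident} would cost the sum of the $\beta_n$ along a vertical line, and this sum may be infinite. We therefore regroup the integral first.

Let $\nu$ be the probability measure on $\R$ obtained by spreading the mass $1/(n(n+1))$ uniformly over $[x_n,x_n+y_n]$, for each $n$. For $a\in\Pi$ and $c\in\R$ set
\[
p(a,c)=\Big(\frac y{|a-c|}\Big)^{3/2},\qquad P(a)=\int p(a,c)\,d\nu(c),\qquad\omega_c(a)=\frac{p(a,c)}{P(a)} .
\]
Then $0<P<1$ and $\int\omega_c(a)\,d\nu(c)=1$. As a function of $s$, $P(c+is)$ is strictly increasing and $s^{-3/2}P(c+is)$ is decreasing.

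\begin{lemma}
For all $a\in\Pi$, $c\in\R$ and $s>0$,
\begin{gather}
p(a,c)\,P(c+i|a-c|)\lesssim P(a)\lesssim P(c+i|a-c|),\label{P1}\\
P(c+2is)-P(c+is)\asymp\int\min\Big\{\Big(\frac s{|c-c'|}\Big)^{3/2},\Big(\frac{|c-c'|}s\Big)^2\Big\}\,d\nu(c'),\label{P2}\\
P(x+iy)-P(x+iy/2)\gtrsim n(a)^{-2}.\label{P3}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{P1}, let $s=|a-c|$. The lower bound follows from $|a-c'|\le\sqrt2\,|c+is-c'|$. For the upper bound, note that $p(c+is,c')\gtrsim1$ if $|c-c'|\le2s$, and that $|a-c'|\ge|c-c'|/2$ otherwise. Estimate \eqref{P2} follows from $p(c+is,c')=(1+|c-c'|^2/s^2)^{-3/4}$. Finally, if $n=n(a)$, at least half of $[x_n,x_n+y_n]$ lies at distance $\asymp y$ from $x$, so \eqref{P2} gives \eqref{P3}.
\end{proof}

Fix $c\in\R$; the objects defined next depend on it. For an integer $j$ let
\[
P_j=P(c+i2^j),\qquad S_j=\{a\in\Pi:2^j\le|a-c|<2^{j+1}\}.
\]
For a finite interval $J$ of integers let $S_J=\bigcup_{j\in J}S_j$ and
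\[
M_J=\int_{S_J}B_a(c)^*B_a(c)\,\omega_c\,dm,\qquad X_J(z)=M_J^{-1}\int_{S_J}B_a(c)^*e_a(z)\,\omega_c\,dm .
\]
Thus $B_a(c)X_J$ is the least squares approximation to $e_a$ on $S_J$. By \eqref{P1}, $\omega_c\lesssim1/P_j$ on $S_j$, and $\omega_c\asymp1/P_j$ on the part of $S_j$ where $y\ge|a-c|/2$. Hence \eqref{B} gives
\begin{equation}\label{M}
M_J\asymp2^{-j_0}P_{j_0}^{-1}\,I,\qquad j_0=\min J .
\end{equation}

Put $q_J=Q(M_J^{1/2}X_J(T)u)$, and put $\tilde e_a=e_a-B_a(c)X_{\{j\}}$ for $a\in S_j$. Constant matrices commute with $T$, so expanding the Hermitian form $Q$ gives
\[
\int_{S_j}Q(e_a(T)u)\,\omega_c\,dm=\int_{S_j}Q(\tilde e_a(T)u)\,\omega_c\,dm+q_{\{j\}} .
\]
If $J$ is split into two intervals $J_-<J_+$, then $M_J=M_{J_-}+M_{J_+}$ and $M_JX_J=M_{J_-}X_{J_-}+M_{J_+}X_{J_+}$. Expanding again,
\[
q_{J_-}+q_{J_+}=q_J+Q(h_J(T)u),\qquad h_J:=\big(M_{J_-}^{-1}+M_{J_+}^{-1}\big)^{-1/2}\big(X_{J_+}-X_{J_-}\big).
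\]

We start from $J_0=[-\ell,\ell]$ and split repeatedly until only singletons remain, by the following rule. Given $J$, take the smallest half-open dyadic subinterval of $[0,1)$ that contains all $P_j$, $j\in J$, and call its length $2^{-k(J)}$. Its two halves determine $J_-$ and $J_+$. Let $\mathcal J$ be the family of intervals that get split. For $J\in\mathcal J$ put
\[
j_1=\min J_+,\qquad a_J=c+i2^{j_1}.
\]
Members of $\mathcal J$ with the same value of $k(J)$ are disjoint. Moreover
\begin{equation}\label{tree}
P_{j_1}\ge2^{-k(J)-1},\qquad P_j-P_{j-1}\le2^{-k(J)}\quad\text{if }j-1,j\in J .
\end{equation}
Adding the identities above, we obtain
\begin{equation}\label{dec}
\int_{S_{J_0}}Q(e_a(T)u)\,\omega_c\,dm=\int_{S_{J_0}}Q(\tilde e_a(T)u)\,\omega_c\,dm+\sum_{J\in\mathcal J}Q(h_J(T)u)+q_{J_0}.
\end{equation}

\begin{lemma}\label{cost}
For every $t\in\R$ and every $\ell$,
\begin{align}
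\int\!\!\int_\Pi\beta_{n(a)}\frac{|t-a|^2}y\,\|\tilde e_a(t)\|^2\,\omega_c(a)\,dm(a)\,d\nu(c)&\lesssim\delta,\label{c1}\\
\int\sum_{J\in\mathcal J}\beta_{n(a_J)}\frac{|t-a_J|^2}{\Im a_J}\,\|h_J(t)\|^2\,d\nu(c)&\lesssim\delta.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Define the nondecreasing function $\beta(\tau)=\beta_{\lceil\tau^{-1/2}\rceil}$. Then $\beta_n\le\beta(\tau)$ when $n^{-2}\le\tau$. For any absolute constant $C$,
\begin{equation}\label{beta}
\int_0^1\beta(C\tau)\frac{d\tau}\tau+\sum_{k\ge0}\beta(C2^{-k})\lesssim\delta .
\end{equation}
Since $\nu$ has no atoms, we may assume that $r:=|t-c|>0$.

\smallskip\noindent{\em Bounds for $X_J$.} We have $\int_{S_j}y|t-a|^{-2}dx\,dy\lesssim2^{3j}(2^j+r)^{-2}$. With \eqref{B} and \eqref{M}, and $j_0=\min J$, this gives
\begin{equation}\label{X1}
\|X_J(t)\|\lesssim2^{j_0}\sum_{j\in J}\frac{P_{j_0}}{P_j}\,\frac{2^j}{(2^j+r)^2}\lesssim1 .
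\end{equation}
If $a\in S_j$ and $r\le2^{j-1}$, then $\|e_a(t)-B_a(c)\Xi(t)\|\lesssim r\,y^{3/2}2^{-3j}$ by \eqref{B}. Consequently
\begin{equation}\label{X2}
\|X_J(t)-\Xi(t)\|\lesssim r\,2^{-j_0}\quad\text{if }r\le2^{j_0-1}.
\end{equation}

\smallskip\noindent{\em Proof of \eqref{c1}.} For $a\in S_j$ we use the last two estimates when $r\le2^{j-1}$, and \eqref{X1} otherwise. In both cases
\[
\|\tilde e_a(t)\|\lesssim\frac{y^{3/2}}{|t-a|^2}\min\Big\{1,\frac r{|a-c|}\Big\}.
\]
Now cut $\Pi$ into the half-annuli $S'_j=\{2^j\le|a-t|<2^{j+1}\}$ about $t$, and let $P'_j=P(t+i2^j)$. On $S'_j$, \eqref{P1} gives $(y2^{-j})^{3/2}P'_j\lesssim P(a)\lesssim P'_j$. Then \eqref{P3} gives $\beta_{n(a)}\le\beta(CP'_j)$. The contribution of $S_j'$ to \eqref{c1} is therefore at most a constant times
\[
\frac{\beta(CP'_j)}{P'_j}\int\!\!\int_{S'_j}2^{-j/2}|a-c|^{-3/2}\min\Big\{1,\frac r{|a-c|}\Big\}^2dx\,dy\,d\nu(c).
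\]
The inner integral is $\lesssim\min\{(2^j/r)^{3/2},(r/2^j)^2\}$. By \eqref{P2}, the double integral is $\lesssim P'_{j+1}-P'_j$. Since $P'_{j+1}\le3P'_j$, the sum over $j$ is $\lesssim\int_0^1\beta(C\tau)\,d\tau/\tau\lesssim\delta$.

\smallskip\noindent{\em Proof of \eqref{c2}.} Let $j_*$ be the integer with $2^{j_*}\le r<2^{j_*+1}$, and let $F_J=|t-a_J|^2\|h_J(t)\|^2/\Im a_J$. We claim that
\begin{equation}\label{F}
F_J\lesssim\frac{2^{-\dist(j_*,J)/2}}{\max\{P_{j_1},P_{j_*}\}} .
\end{equation}
Since $(M_{J_-}^{-1}+M_{J_+}^{-1})^{-1}\le M_{J_+}$, estimate \eqref{M} gives
\[
F_J\lesssim(1+r2^{-j_1})^2\,P_{j_1}^{-1}\,\|X_{J_+}(t)-X_{J_-}(t)\|^2 .
\]
If $j_*\le\min J-2$, the claim follows from \eqref{X2}. If $\min J-2<j_*<j_1$, it follows from \eqref{X1}. If $j_*\ge j_1$, we apply \eqref{X1} to $J_\pm$. Here $j_0=\min J_\pm\le j_1$, and for $j\in J_\pm$
\[
\frac{P_{j_0}}{P_j}\le\Big(\frac{P_{j_0}}{P_j}\Big)^{1/2}\le\Big(\frac{P_{j_1}}{P_{j_*}}\Big)^{1/2}2^{3|j-j_*|/4},\qquad\frac{2^j}{(2^j+r)^2}\lesssim\frac{2^{-|j-j_*|}}r .
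\]
Thus $\|X_{J_\pm}(t)\|\lesssim2^{j_1}r^{-1}(P_{j_1}/P_{j_*})^{1/2}2^{-\dist(j_*,J)/4}$, and \eqref{F} follows again.

By \eqref{P3} and \eqref{tree}, $\beta_{n(a_J)}\le\beta(C2^{-k(J)})$. In view of \eqref{beta}, it remains to show that for each $k$
\begin{equation}\label{level}
\int\sum_{k(J)=k}F_J\,d\nu(c)\lesssim1 .
\end{equation}
Let $\nu_t(s)=\nu([t-s,t+s])$, and note that $P_{j_*}\gtrsim\nu_t(2r)$. For each integer $D\ge0$, at most two intervals with $k(J)=k$ are at distance $D$ from $j_*$. Such an interval contains a pair $j-1,j$ with $|j-j_*|\le D+1$. By \eqref{tree} and \eqref{P2},
\[
2^{-k}\ge P_j-P_{j-1}\gtrsim4^{-D}\nu_t(r/2).
\]
So such an interval can exist only if $\nu_t(r/2)\le\tau:=C4^D2^{-k}$. This forces $r\le2r_0$, where $r_0=\sup\{s:\nu_t(s)\le\tau\}\in(0,\infty]$. By \eqref{F} and \eqref{tree}, these intervals contribute to \eqref{level} at most a constant times
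\[
2^{-D/2}\int_{|t-c|\le2r_0}\frac{d\nu(c)}{\max\{2^{-k},\nu_t(2|t-c|)\}} .
\]
The part of this integral where $r_0<|t-c|\le2r_0$ is at most $1$. Under $\nu$, the variable $\nu_t(|t-c|)$ is uniformly distributed on $[0,1]$. The remaining part is therefore at most $\int_0^\tau ds/\max\{2^{-k},s\}\lesssim1+D$. Summing over $D$ proves \eqref{level}.
\end{proof}

\subsection{Proof of Proposition \ref{key}}
Let $\|u\|=1$. We integrate \eqref{dec} with respect to $\nu$. We apply \eqref{test} to $\tilde e_a(T)u$ with $n=n(a)$, and to $h_J(T)u$ with $n=n(a_J)$. The resulting lower bound for these terms is $-\|\mathbf F(T)u\|^2$. Here $\mathbf F$ is the column, indexed by the pairs $(c,a)$ and $(c,J)$ with the measures of Lemma \ref{cost}, whose entries are
\[
(\beta_n/y_n)^{1/2}(z-\bar a_n)\,\tilde e_a(z)\quad\text{and}\quad(\beta_n/y_n)^{1/2}(z-\bar a_n)\,h_J(z).
\]
Each entry is holomorphic in $\Pi$, and bounded and continuous on $\clos\Pi$. Its squared norm is therefore dominated by the Poisson integral of its squared norm on $\R$. By Harnack's inequality, $|t-a_{n(a)}|^2/y_{n(a)}\lesssim|t-a|^2/y$ for real $t$. Lemma \ref{cost} now gives $\sup_\Pi\|\mathbf F\|^2\lesssim\delta$. Since $\kappa(T)\le8$, we get $\|\mathbf F(T)u\|^2\lesssim\delta$.

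Next let $\ell\to\infty$. The function $v_a=e_a(T)u$ belongs to $L^2(dm)$, hence to $L^2(\omega_c\,dm)$ for $\nu$-almost every $c$. In the latter space, $\|M_{J_0}^{1/2}X_{J_0}(T)u\|$ is the norm of the orthogonal projection of $v$ onto the functions $1_{S_{J_0}}(a)B_a(c)v'$ with $v'$ constant. By \eqref{M}, $M_{J_0}^{-1}\to0$. These projections thus tend to zero on compactly supported functions, and hence strongly. Dominated convergence gives $\int q_{J_0}\,d\nu\to0$, and we conclude that
\[
\int_\Pi Q(e_a(T)u)\,dm\ge-C\delta .
\]
By \eqref{ident}, $\Re\langle f(T)u,u\rangle\le2+\frac{65}{64}+C\delta\le\frac72$ if $\delta_0$ is small enough. The same bound holds for $e^{i\theta}f$, so $\|f(T)\|\le2w(f(T))\le7$.\qed

\medskip
A continuity argument removes the a priori bound on $\kappa(T)$.

\begin{corollary}\label{tests}
Let $\Sp(T)\subset\Pi$, and let $\chi_n$ be holomorphic in $\Pi$ with
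\[
|\chi_n|\le1,\qquad\|\chi_n(T)\|\le1,\qquad|\chi_n-\varphi_{a_n}|\le\gamma_n .
\]
If $\gamma_n$ is nonincreasing and $\sum_n\gamma_n/n\le\delta_0/8$, then $\kappa(T)\le7$.
\end{corollary}

\begin{proof}
The formula $\|v\|_1^2=\sum_{k\ge0}\|\varphi_i(T)^kv\|^2$ defines an equivalent Hilbert norm for which the Cayley transform $\varphi_i(T)$ is a contraction. For $0\le s\le1$, let $\kappa_s$ be the value of $\kappa(T)$ for the norm $\|v\|_s^2=(1-s)\|v\|^2+s\|v\|_1^2$. It is continuous in $s$, and $\kappa_1=1$ by von Neumann's inequality.

Each $\chi_n(T)$ is a contraction for $s=0$ and for $s=1$, hence for all $s$. If $\kappa_s\le8$, then $\|\varphi_{a_n}(T)\|_s\le1+8\gamma_n$, and Proposition \ref{key} gives $\kappa_s\le7$. So $\kappa_s$ never enters $(7,8]$, and $\kappa_0\le7$.
\end{proof}

\subsection{Test functions from exterior disks}
We return to Theorem \ref{main}. For $R>1$, the curve $g(\{|\zeta|=R\})$ bounds a domain $\Omega_R\supset\clos\Omega$ with Grunsky coefficients $R^{-k-l}b_{kl}$. Hence $\lambda_n(\Omega_R)\le\varepsilon_n$. For $R$ close to $1$, $\Omega_R$ satisfies \eqref{hyp} with $d/2$ in place of $d$. Since we may let $R\to1$ at the end, it suffices to treat the case where
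\[
\partial\Omega\text{ is analytic},\qquad\Sp(A)\subset\Omega,\qquad\diam\Omega=1,\qquad d\le\tfrac12 .
\]
In the rest of Section 2, constants depend only on $d$ and $(\varepsilon_n)$. Let $\psi:\Pi\to\Omega$ be conformal and put $T=\psi^{-1}(A)$.

\begin{lemma}\label{geom}
There are holomorphic functions $\chi_n$ on $\Pi$ and numbers $\gamma_n\in(0,1]$ such that $|\chi_n|\le1$, $\|\chi_n(T)\|\le1$, $|\chi_n-\varphi_{a_n}|\le\gamma_n$ and
\[
\#\{n:\gamma_n>\tau\}\le N^*(\tau):=C\tau^{-C}\big(1+N(\tau/C)\big),\qquad0<\tau<1,
\]
where $N(\tau)=\#\{n:\varepsilon_n>\tau\}$ and $C\ge1$.
\end{lemma}

\begin{proof}
For $a\in\Pi$, the function $\psi_a=\psi\circ\varphi_a^{-1}$ maps the unit disk onto $\Omega$. Choose $c_a$ so that the M\"obius map $\Phi_a(\xi)=c_a+\psi_a'(0)/(\xi-\psi(a))$ satisfies
\[
\Phi_a(\psi_a(z))=\frac1z+h_a(z),\qquad h_a(0)=0 .
\]
Set $\gamma(a)=\|h_a\|_\infty+3|\psi_a'(0)|/d$ and $\gamma_n=\min\{1,6\gamma(a_n)\}$.

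\smallskip\noindent{\em The functions $\chi_n$.} Let $a=a_n$ and $\gamma=\gamma(a)$. If $\gamma\ge1/6$ we take $\chi_n=0$, so assume $\gamma<1/6$. We have $|\Phi_a|\ge1-\|h_a\|_\infty$ on $\clos\Omega$. The set $\{|\xi-\psi(a)|\ge d\}\cup\{\infty\}$ meets $\partial\Omega$, and $\Phi_a$ maps it onto a disk of radius $|\psi'_a(0)|/d$ about $c_a$. Hence $1-\gamma<|\Phi_a|<1+\gamma$ on this set.

It follows that $\Delta=\{|\Phi_a|<1-\gamma\}$ is a bounded disk, disjoint from $\clos\Omega$, whose center $\xi_0$ satisfies $\dist(\xi_0,\Omega)<d$. If $\rho$ is its radius, \eqref{hyp} gives $w(\rho(A-\xi_0I)^{-1})\le1$. We apply von Neumann's inequality to the half-planes tangent to the unit circle. It shows that the complement of any open disk $\Delta'\subset\Delta$ that is tangent to $\partial\Delta$ and has $\xi_0$ on its boundary is a $1$-spectral set for $A$.

The point $\zeta_0=\Phi_a(\xi_0)$ is the reflection of $c_a=\Phi_a(\infty)$ in the circle $|\zeta|=1-\gamma$. Thus $|\zeta_0|\ge(1-\gamma)^2/(1+\gamma)\ge1-3\gamma$. Choose $\Delta'$ so that $\Phi_a(\Delta')$ has the segment from $\zeta_0$ to $-(1-\gamma)\zeta_0/|\zeta_0|$ as a diameter. Then $|\Phi_a|\ge1-3\gamma$ outside $\Delta'$. So $\chi_n=(1-3\gamma)/(\Phi_a\circ\psi)$ satisfies $|\chi_n|\le1$ and $\|\chi_n(T)\|\le1$. With $z=\varphi_a$,
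\[
|\chi_n-\varphi_a|=\Big|\frac{(1-3\gamma)z}{1+zh_a(z)}-z\Big|\le\frac{4\gamma}{1-\gamma}\le6\gamma .
\]

\smallskip\noindent{\em The size of $h_a$.} Consider the kernel
\[
L(z,z')=\partial_z\partial_{z'}\log\frac{\psi(z)-\psi(z')}{z-z'}
\]
and the antilinear operator $\Lambda v=\frac1\pi\int_\Pi L(\cdot,a)\clos{v(a)}\,dx\,dy$ on the Bergman space of $\Pi$. A M\"obius change of variable carries $\Lambda$ unitarily to the operator built in the same way from $\psi_a$ on the disk; we call its kernel $L_a$. In the basis $\sqrt{k/\pi}\,z^{k-1}$, that operator is given, up to sign, by the interior Grunsky matrix. So the singular values of $\Lambda$ are the $\lambda_n$.

Let $k_a$ be the normalized Bergman kernel at $a$, and let $\alpha(a)=\|\Lambda k_a\|$. The reproducing property gives
\begin{equation}\label{L}
|L_a(z,z')|\le\frac{\alpha(\varphi_a^{-1}(z'))}{(1-|z|^2)(1-|z'|^2)} .
\end{equation}
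Direct integration gives
\[
1-z^2h_a'(z)=\frac{z^2\psi_a'(z)\psi_a'(0)}{(\psi_a(z)-\psi_a(0))^2}=e^{E(z)},\qquad E(z)=\int_0^z\!\!\int_0^zL_a .
\]
Testing the Grunsky matrix on the vector $(z^k/\sqrt k)_k$ yields Golusin's bound $|E(z)|\le-\varepsilon_1\log(1-|z|^2)$. Hence
\begin{equation}\label{holder}
|h_a'(z)|\le C(1-|z|)^{-\varepsilon_1}.
\end{equation}
Let $0<\tau<1$, and suppose that $\alpha\circ\varphi_a^{-1}\le\tau$ on the disk $|z|\le1-\tau^{1/(1-\varepsilon_1)}$. On this disk, \eqref{L} gives
\[
|h_a'(z)|\le|z|^{-2}|E(z)|\,e^{|E(z)|}\le C\tau\,(1-|z|)^{-\varepsilon_1}\log^2\frac2{1-|z|}.
\]
Integrating along radii, and using \eqref{holder} outside this disk, we get $\|h_a\|_\infty\le C_1\tau$. In other words, if $\|h_a\|_\infty>C_1\tau$, then $a$ is within hyperbolic distance $C\log(2/\tau)$ of the set $\{\alpha>\tau\}$.

\smallskip\noindent{\em Counting.} For a $1$-separated sequence $(z_j)$, subharmonicity gives
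\begin{equation}\label{bessel}
\sum_j|\langle v,k_{z_j}\rangle|^2\le C\|v\|^2 .
\end{equation}
If $v_n$ are the unit singular vectors of $\Lambda$, then $\alpha(a)^2\le\tau^2/4+\sum_{n\le N(\tau/2)}|\langle v_n,k_a\rangle|^2$. So a $1$-separated subset of $\{\alpha>\tau\}$ has at most $C\tau^{-2}N(\tau/2)$ points. A hyperbolic disk of radius $R$ contains at most $Ce^R$ of the points $a_n$. Therefore $\|h_{a_n}\|_\infty>C_1\tau$ for at most $C\tau^{-C}N(\tau/2)$ indices.

Finally, \eqref{bessel} with $v=\psi'$ gives $\sum_n|\psi_{a_n}'(0)|^2\le C$. So $|\psi'_{a_n}(0)|>\tau$ for at most $C\tau^{-2}$ indices. These two counts prove the lemma.
\end{proof}

\subsection{End of the proof}
We have $\sum_n\varepsilon_n/n=\int_0^1\sum_{n\le N(\tau)}n^{-1}\,d\tau$. Hence $\log(1+N)$ and $\log N^*$ are integrable on $(0,1)$. Fix $\tau_0\in(0,1)$ with
\begin{equation}\label{tau0}
\int_0^{\tau_0}\big(1+\log N^*(\tau)\big)\,d\tau\le\delta_0/8 .
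\end{equation}
At most $N^*(\tau_0)$ indices have $\gamma_n>\tau_0$. We will replace their test functions by better ones, at the price of a change of norm.

First, every M\"obius function $\phi$ with pole outside $\clos\Omega$ satisfies
\begin{equation}\label{mob}
\|\phi(A)\|\le C\sup_\Omega|\phi| .
\end{equation}
It is enough to bound $\|\phi(A)-\phi(z_0)I\|$, for one point $z_0\in\clos\Omega$, by a constant times the oscillation of $\phi$ on $\Omega$. We may take $\phi(z)=1/(z-\xi)$, since affine functions are limiting cases. Let $\rho=\dist(\xi,\Omega)=|\xi-z_0|$. The oscillation is at least $1/(2\rho(1+\rho))$. If $\rho\le d/2$, then $\|\phi(A)-\phi(z_0)I\|\le3/\rho$ by \eqref{hyp}. If $\rho>d/2$, we apply the maximum principle on $\{\dist(\cdot,\Omega)\ge d/2\}\cup\{\infty\}$ to
\[
\zeta\mapsto(\zeta-z_0)^2\big((A-\zeta I)^{-1}-(z_0-\zeta)^{-1}I\big).
\]
This gives $\|\phi(A)-\phi(z_0)I\|\le C/\rho^2$, and \eqref{mob} follows.

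Next, let $\mathcal S$ be the set of univalent functions $F(z)=1/z+h(z)$ on the unit disk with $h$ holomorphic, $h(0)=0$ and Grunsky norm at most $\varepsilon_1$. It contains every $\Phi_a\circ\psi_a$. The proof of \eqref{holder} applies to all its members, so $\mathcal S$ is compact for uniform convergence of $h$ on the closed disk.

Each $F\in\mathcal S$ maps the disk onto the exterior of a Jordan curve. By Walsh's approximation theorem, there is a rational function $\mathcal R$ with
\[
|\mathcal R(F(z))-z|<\tau_0\quad\text{and}\quad|\mathcal R(F(z))|<1\quad\text{for }|z|\le1 .
\]
Choose a smooth Jordan curve $\Gamma$ in the bounded complementary domain of $F(\{|z|\le1\})$ such that $|\mathcal R|<1$ on and outside $\Gamma$. The same pair $(\mathcal R,\Gamma)$ works for all functions near $F$, and their images stay at a fixed positive distance from $\Gamma$. By compactness, finitely many pairs suffice for all of $\mathcal S$.

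For an index with $\gamma_n>\tau_0$, take the pair belonging to $\Phi_{a_n}\circ\psi_{a_n}$ and redefine $\chi_n=\mathcal R\circ\Phi_{a_n}\circ\psi$. Then $|\chi_n|\le1$ and $|\chi_n-\varphi_{a_n}|\le\tau_0$. We write $\mathcal R^k-\mathcal R(\infty)^k$ as a Cauchy integral over $\Gamma$, and apply \eqref{mob} to $1/(\zeta-\Phi_{a_n})$ for $\zeta\in\Gamma$. This gives $\|\chi_n(T)^k\|\le C\eta^k$, with constants $C$ and $\eta<1$.

Let $Y_1,\dots,Y_M$, with $M\le N^*(\tau_0)$, be the operators $\chi_n(T)$ so obtained, and set
\[
\|v\|_*^2=\sum_{k_1,\dots,k_M\ge0}\|Y_1^{k_1}\cdots Y_M^{k_M}v\|^2 .
\]
Then $\|v\|\le\|v\|_*\le C_2^M\|v\|$. Each $Y_j$ is a contraction for this Hilbert norm. The other operators $\chi_n(T)$ commute with the $Y_j$, so they remain contractions.

The errors are now $\min\{\gamma_n,\tau_0\}$. They are positive and tend to $0$, so we can renumber the $a_n$ to make them nonincreasing. Their sum against $1/n$ is then at most the integral in \eqref{tau0}. Corollary \ref{tests} gives $\kappa(T)\le7$ for the new norm. Hence Theorem \ref{main} holds with $K=7C_2^{N^*(\tau_0)}$.\qed

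\section{Estimates of $\lambda_n$}
The following rough bound is enough for our examples.

\begin{lemma}\label{decay}
Suppose that the Jordan curve $\partial\Omega$ has a $C^1$ periodic parametrization $\sigma$ with $\sigma'\ne0$, and let $\omega$ be the modulus of continuity of $\sigma'$. Then $\lambda_1<1$ and $\lambda_n=O(\omega(n^{-1/4}))$.
\end{lemma}

\begin{proof}
Such a curve is a quasicircle, so $\lambda_1<1$. Let $\sigma_y$ be the mollification of $\sigma$ at scale $|y|$ by an even smooth bump, and put $F(x+iy)=\sigma_y(x)+iy\,\sigma_y'(x)$. The differential of $F$ is multiplication by $\sigma'(x)$, up to $O(\omega(|y|))$. So $F$ is a $C^1$ diffeomorphism from a thin periodic strip onto a neighborhood of $\partial\Omega$. The reflection $R:F(z)\mapsto F(\bar z)$ satisfies $|\partial R|\le C\omega(\dist(\cdot,\partial\Omega))$.

Let $\mathcal B$ be the Grunsky matrix and let $v$ be a finitely supported sequence. A combination $P$ of Faber polynomials satisfies
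\[
P(g(\zeta))=\sum_kk^{-1/2}\big(v_k\zeta^k+(\mathcal Bv)_k\zeta^{-k}\big).
\]
The area theorem gives $\|P'\|^2_{L^2(\Omega)}\le\pi\|v\|^2$. By Dirichlet's principle, $\pi\|\mathcal Bv\|^2\le\int_{\C\setminus\Omega}|\partial U|^2$ for every Lipschitz function $U$ that equals $P$ on $\partial\Omega$ and is constant near infinity.

Take $U=P(z_0)+\chi\cdot(P\circ R-P(z_0))$, with a fixed $z_0\in\Omega$ and a fixed cutoff $\chi$ equal to $1$ near $\partial\Omega$. For a fixed compact set $X\subset\Omega$ and all $0<s\le1$, we obtain
\[
\|\mathcal Bv\|\le C\omega(s)\|v\|+C\|P'\|_{L^2(\{z\in\Omega:\,\dist(z,\partial\Omega)>s\})}+C\|P-P(z_0)\|_{L^2(X)} .
\]
Since $|P'(z)|\le\|v\|/\dist(z,\partial\Omega)$, the last two terms come from operators with Hilbert--Schmidt norm $O(1/s)$. The min-max principle gives $\lambda_n\le C\omega(s)+C/(s\sqrt n)$. We take $s=n^{-1/4}$ and use $s=O(\omega(s))$.
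\end{proof}

\section{Examples}
\subsection{Domains without exterior tangent disks}
Weil--Petersson curves are the quasicircles with $\sum\lambda_n^2<\infty$ \cite{TT}, so Theorem \ref{main} applies to all of them. They need not be $C^1$, and they may spiral infinitely often about a point \cite{Bis}. The theorem applies in the same way to every quasicircle with $\sum\lambda_n^p<\infty$ for some finite $p$. By Lemma \ref{decay}, it also applies to $C^1$ Jordan curves with $\int_0^1\omega(s)\,ds/s<\infty$.

\subsection{Removing holes that are not disks}
Let $\Omega_0$ be a bounded convex domain containing $W(A)$. Let $G_1,\dots,G_m$ be Jordan domains with disjoint closures contained in $\Omega_0$, each bounded by a quasicircle with $\sum\lambda_n/n<\infty$. Assume that each $G_j$ is free of spectrum and that
\[
\|(A-\xi I)^{-1}\|\le1/\dist(\xi,\partial G_j)\quad\text{for }\xi\in G_j .
\]
Then $X=\clos{\Omega_0}\setminus\bigcup_jG_j$ is a complete $K$-spectral set for $A$, with $K$ depending only on $X$.

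Indeed, the assumption says that the complement of each disk contained in $G_j$ is $1$-spectral for $A$. This property is M\"obius invariant. So, for $\xi_j\in G_j$, the operator $(A-\xi_jI)^{-1}$ satisfies \eqref{res} for the image of the exterior of $G_j$ under $1/(z-\xi_j)$. Cauchy integrals split a rational function as $f=f_0+\sum_jf_j$, where $f_0$ on $\Omega_0$ and $f_j$ outside $G_j$ are bounded by $C\max_X\|f\|$. We apply \cite{C07} to $f_0$ and Theorem \ref{main} to each $f_j$. The case of circular holes is treated, with explicit scalar constants, in \cite[Section 4.4]{CG26}.

\subsection{A domain for which the bound fails: proof of Theorem \ref{sharp}}
We may assume that $\varepsilon_1\le1$. Put $\beta_k=\varepsilon_{2^{8k}}$ for $k\ge0$. Then $\beta_k\downarrow0$, $\beta_{k+1}/\beta_k\to1$ and $\sum\beta_k=\infty$. Constants in this section may depend on $(\beta_k)$, but not on the parameter $\theta\in(0,\frac14]$ below.

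\smallskip\noindent{\bf The operator.} Let $r_1,r_2,\dots$ be the coordinates on $\{-1,1\}^{\mathbb N}$, with the uniform product measure. The range of
\[
t=\frac12+\frac32\sum_{j\ge1}4^{-j}r_j
\]
is the middle-half Cantor set $\mathcal C\subset[0,1]$. Let $E_k$ be the conditional expectation given $r_1,\dots,r_k$, with $E_{-1}=0$. Put $p_0=1$ and $p_{k+1}=(1-\theta\beta_k)p_k$. Then $p_{k+1}\ge p_k/\sqrt2$ and $p_k\to0$. Let $H$ be the completion of $L^2$ for the norm
\[
\|v\|^2=\sum_{k\ge0}p_k\|(E_k-E_{k-1})v\|_{2}^2=\theta\sum_{k\ge0}\beta_kp_k\|E_kv\|_2^2 .
\]
Note that $p_k\|E_kv\|_2^2\le\|v\|^2$. Multiplication by $r_j$ commutes with $E_k$ for $k\ge j$, so its norm on $H$ is at most $p_j^{-1/2}$. Hence multiplication by $t$ extends to a bounded operator $A_0$ on $H$.

Let $v\in L^2$, $x\in\R$ and $u=(t-x)v$. We claim that, for every $m\ge0$,
\begin{equation}\label{imag}
|\Im\langle u,v\rangle|\le C_0\,\theta\beta_m\big(4^m\|u\|^2+4^{-m}\|v\|^2\big).
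\end{equation}
We have $\Im\langle u,v\rangle=\theta\sum_k\beta_kp_k\Im\langle E_ku,E_kv\rangle_{2}$. With $t_k=E_kt$,
\begin{equation}\label{comm}
\|E_ku-(t_k-x)E_kv\|_2\le\frac32\sum_{j>k}4^{-j}\|E_jv\|_2\le C4^{-k}p_k^{-1/2}\|v\| .
\end{equation}
Since $t_k-x$ is real, the terms with $k\ge m$ contribute at most $C\theta\beta_m4^{-m}\|v\|^2$.

For $k<m$, let $\phi=1+4^m|t_m-x|$. By \eqref{comm}, $p_m^{1/2}\|\phi E_mv\|_2\le C(4^m\|u\|+\|v\|)$. The values of $4^mt_m$ are $1$-separated, so $E_k(\phi^{-2})\le C2^{k-m}$. The conditional Cauchy--Schwarz inequality and the bound $p_k/p_m\le2^{(m-k)/2}$ give
\[
p_k^{1/2}\|E_kv\|_2\le C2^{(k-m)/4}\big(4^m\|u\|+\|v\|\big).
\]
Also $p_k^{1/2}\|E_ku\|_2\le\|u\|$ and $\beta_k\le C2^{(m-k)/8}\beta_m$. So the terms with $k<m$ contribute at most $C\theta\beta_m\|u\|(4^m\|u\|+\|v\|)$. This proves \eqref{imag}. We now fix $\theta$ with $16C_0\theta\le1$.

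\smallskip\noindent{\bf The domain.} Choose smooth functions $h_k:\R\to[0,1]$ with $|h_k'|\le C4^k$ and $|h_k''|\le C16^k$. We require $h_k=1$ where $4^{-k-1}\le\dist(x,\mathcal C)\le4^{-k}$, and $h_k=0$ unless $4^{-k-2}\le\dist(x,\mathcal C)\le4^{-k+1}$. Let
\[
h=\sum_{k\ge0}\beta_k4^{-k}h_k .
\]
The supports have bounded overlap, so $h$ is $C^1$. The modulus of continuity of $h'$ at $4^{-m}$ is at most $C\max_k\beta_k\min\{1,4^{k-m}\}\le C\beta_m$. The function $h$ vanishes on $\mathcal C$ and is smooth elsewhere.

We close the graph of $-h$ over $[-\frac12,\frac32]$ by a smooth arc, joined smoothly, to obtain a Jordan domain
\[
G\subset\{x-iy:\ -1<x<2,\ h(x)<y<2\}.
\]
Let $z=x-iy\in G$, and let $m\ge0$ be the first integer with $\beta_m4^my\ge2$. Then $m\ge1$ and $\beta_m4^my<8$. There is a point $x'\in(-1,2)$ with $|x'-x|\le4^{-m}$ and $\dist(x',\mathcal C)\ge4^{-m-1}$: take either $x$ itself or the midpoint of a nearby interval of generation $m$. Then $h(x')\ge\beta_m4^{-m}$, so $x'-i\beta_m4^{-m}\notin G$. Hence
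\[
\dist(z,\partial G)^2\le16^{-m}+(y-\beta_m4^{-m})^2\le y^2-y\beta_m4^{-m}.
\]
On the other hand, \eqref{imag} and the choice of $\theta$ give
\[
\|(A_0-z)v\|^2=\|u\|^2+2y\Im\langle u,v\rangle+y^2\|v\|^2\ge\big(y^2-y\beta_m4^{-m}\big)\|v\|^2 .
\]
The range of $A_0-z$ contains $L^2$, so it is dense. Therefore $A_0-z$ is invertible and $\|(A_0-z)^{-1}\|\le1/\dist(z,\partial G)$ for all $z\in G$.

Fix $z_0\in G$. Let $A=(A_0-z_0)^{-1}$, and let $\Omega$ be the image under $1/(z-z_0)$ of the exterior of $G$, including $\infty$. As in Section 4.2, $A$ satisfies \eqref{res}. Lemma \ref{decay} gives $\lambda_n\le C\beta_m\le C'\varepsilon_n$ for $2^{8m}\le n<2^{8m+8}$.

\smallskip\noindent{\bf Failure of the bound.} The image of $\mathcal C$ in $\partial\Omega$ has zero length. By the theorem of F.~and M.~Riesz, it has zero harmonic measure. Fix $n$. By the Rudin--Carleson interpolation theorem and Walsh's theorem, there are polynomials $f_j$ with $|f_j|\le2$ on $\Omega$ such that $f_j(1/(t-z_0))\to r_n$ uniformly. Then $f_j(A)r_n\to1$ in $H$. Since $\|1\|=1$ and $\|r_n\|=p_n^{1/2}$, inequality \eqref{spec} would give $1\le2Kp_n^{1/2}$ for every $n$. This is impossible, because $p_n\to0$.\qed

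\section{Applications}
Let $A$ be a matrix and $\Omega$ a domain as in Theorem \ref{main}, with $0\notin\clos\Omega$. The origin may lie in $W(A)$. The GMRES residuals ${\bf r}_k$ for $A{\bf x}={\bf b}$ then satisfy
\[
\frac{\|{\bf r}_k\|}{\|{\bf r}_0\|}\le K\min\Big\{\max_{z\in\clos\Omega}|p(z)|:\ \deg p\le k,\ p(0)=1\Big\}.
\]
By the Bernstein--Walsh theorem, the $k$th root of the minimum tends to $1/|g^{-1}(0)|<1$. The constant $K$ depends only on $d$ and $(\varepsilon_n)$, and not on the dimension or on a curvature bound for $\partial\Omega$.

A hyponormal operator satisfies $\|(A-\xi I)^{-1}\|=1/\dist(\xi,\Sp(A))$. It therefore satisfies \eqref{res} whenever $\Sp(A)\subset\clos\Omega$. If $\partial\Omega$ is a quasicircle with $\sum\lambda_n/n<\infty$, then $\clos\Omega$ is a complete $K$-spectral set for all such operators, with one constant $K$.

\end{document}
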